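# Sharp Cluster-Size Conditions for Inference on Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large clusters may be for the variance of the leave-one-cluster-out estimator of a quadratic form to be estimable when there are many covariates. Let $n$ be the sample size, $n_G$ the largest cluster size, $2q\ge4$ the number of error moments, and $u_n$ the largest eigenvalue of the within-cluster covariance matrices. In the leading regime of Kolesár, Min, Wang, and Zhang (2026), their leave-three-clusters-out variance estimator is shown to have relative mean squared error of order at most $n_G^2(u_n+n_G^{1/(q-1)})/n$. No estimator has a better worst-case rate. Under strong within-cluster dependence, this replaces their condition $n_G^5=o(n)$ by the sharp condition $n_G^3=o(n)$. Their leave-two-clusters-out test is shown to control size under the conditions for asymptotic normality alone. The same holds for an HC3-type test, which answers a question they left open.

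**Keywords:** clustered data, leave-out estimation, many covariates, minimax rate

**JEL codes:** C12, C36, C55

## 1 Introduction

Consider the regressions
$$Y_{i,g}=W_{i,g}'\gamma+U_{i,g},\qquad X_{i,g}=W_{i,g}'\pi+V_{i,g}\tag{1.1}$$
for units $i$ in independent clusters $g$, with mean-zero errors and nonrandom covariates $W_{i,g}\in\mathbb R^d$. The target is
$$\theta=\pi'A_0\gamma\tag{1.2}$$
for a given matrix $A_0$. Many-instrument regressions, variance decompositions, and tests of many restrictions all lead to such a target, often with $d$ proportional to $n$.

Kolesár, Min, Wang, and Zhang (2026), henceforth KMWZ, develop inference on $\theta$ from the leave-out estimator of Kline, Saggio, and Sølvsten (2020). They prove that it is asymptotically normal, that a leave-three-clusters-out (L3CO) variance estimator is consistent, and that a leave-two-clusters-out (L2CO) variance estimator gives a conservative test. Their conditions require small clusters. When the errors share a cluster-level shock, both tests need $n_G^5=o(n)$.

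This paper makes three contributions. First, we bound the relative mean squared error of the L3CO estimator in finite samples. In KMWZ's leading regime, with regression functions that are bounded on average, the bound is a multiple of
$$\tau_n=\frac{n_G^2\,\big(u_n+n_G^{1/(q-1)}\big)}{n}.\tag{1.3}$$
Second, we prove a matching lower bound for all variance estimators, so L3CO is minimax rate-optimal. Third, we show that conservative inference needs no rate condition beyond the one used for normality. This applies to the L2CO test and to an HC3-type test that leaves out one cluster at a time.

The table lists the quantity that must be $o(n)$ in that regime, under weak ($u_n\asymp1$) and strong ($u_n\asymp n_G$) dependence.

| | Weak, KMWZ | Weak, here | Strong, KMWZ | Strong, here |
|---|---|---|---|---|
| Normality | $n_G^{2q/(q-1)}$ | $n_G^{(2q-1)/(q-1)}$ | $n_G^4\log^2n$ | $n_G^{(2q-1)/(q-1)}$ |
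| L3CO test is exact | $n_G^{\max\{2q/(q-1),3\}}$ | $n_G^{(2q-1)/(q-1)}$ | $n_G^5$ | $n_G^3$ |
| L2CO test is valid | $n_G^{2q/(q-1)}$ | $n_G^{(2q-1)/(q-1)}$ | $n_G^5$ | $n_G^{(2q-1)/(q-1)}$ |
| HC3 test is valid | open | $n_G^{(2q-1)/(q-1)}$ | open | $n_G^{(2q-1)/(q-1)}$ |

In the worst case, our conditions in the first row are necessary for normality, and those in the second row are necessary for consistent variance estimation. KMWZ's rates for the two tests also assume that a functional $\phi_n$ of the projection matrix is bounded. Ours do not.

Two ideas drive the proofs. The first is an inclusion–exclusion expansion of leave-out residuals whose terms are square-summable. It refines the index-by-index decomposition in KMWZ's Lemma C.1. The second is that underestimation of the variance is a polynomial threshold event. By a theorem of Kane (2014), few clusters can be pivotal for such an event.

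The results connect to two literatures. The first concerns variance estimation with many covariates. Leave-three-out estimators are due to Anatolyev and Sølvsten (2023), and Yap (2024) adapts them to instrumental variables. Both papers assume independent observations. Cattaneo, Jansson, and Newey (2018) and, with clustering, Jing and Mikusheva (2026) treat linear functionals of the coefficients. Mikusheva, Sølvsten, and Jing (2025) prove a central limit theorem for clustered quadratic forms by Stein's method, and show that a jackknife variance estimator is conservative in expectation. Size control requires a statement in probability, which we obtain for the L2CO and HC3 estimators.

The second literature concerns many instruments with clustered data. Ligtenberg (2025) studies cluster jackknife Anderson–Rubin and score tests. Wu, Shi, and Guo (2026) give a consistent variance estimator for the cluster jackknife IV estimator, assuming $n_G^6=o(n)$, eight moments, and $o(\sqrt n/n_G)$ controls.

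## 2 Setup

There are $G$ clusters, of sizes $n_1\le\dots\le n_G$. Stack the data as $Y,X\in\mathbb R^n$ and $W\in\mathbb R^{n\times d}$, with $W$ of full column rank. For an $n\times n$ matrix $F$, let $F_{g,h}$ be its block for clusters $g$ and $h$, and let $F_{g,h}'$ be the transpose of that block. Subscripts that are sets of clusters are read in the same way. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Define
$$P=W(W'W)^{-1}W',\qquad M=I_n-P,\qquad A=W(W'W)^{-1}A_0(W'W)^{-1}W'.$$
Rescaling $A_0$ does not affect the tests, so we take $\|A\|=1$. The leave-out estimator is
$$\hat\theta_{\rm LO}=X'BY,\qquad B=A-M\operatorname{Bdiag}(M_{g,g}^{-1}A_{g,g}),\tag{2.1}$$
where $\operatorname{Bdiag}$ forms a block diagonal matrix. Write $\Pi=W\pi$ and $\Gamma=W\gamma$. Since $B_{g,g}=0$ and $\Pi'B\Gamma=\theta$, the estimator is unbiased. Its variance $\omega_n^2$ is assumed positive. Given a variance estimator $\hat\omega^2$, the test of $\theta=\theta_0$ rejects when $|\hat\theta_{\rm LO}-\theta_0|\ge z_{1-\alpha/2}\hat\omega$.

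We use the vectors
$$a_{gh}=B_{h,g}'X_h,\qquad b_{gh}=B_{g,h}Y_h,\qquad a_g=\sum_ha_{gh},\qquad b_g=\sum_hb_{gh}.$$
None of them involves the outcomes of cluster $g$. The part of $\hat\theta_{\rm LO}$ that depends on the errors of cluster $g$ is
$$\Delta_g=a_g'U_g+b_g'V_g.$$

For a set $S$ of clusters with $M_{S,S}$ invertible, let $N^S=M_{S,S}^{-1}M_{S,\bullet}$, where $M_{S,\bullet}$ collects the rows of $M$ in $S$. For $v\in\mathbb R^n$, let $\tilde v^S=N^Sv$. If $g\in S$, then $\tilde v_g^S$ is the prediction error in cluster $g$ from a regression of $v$ on $W$ that omits $S$. Directly from the definition,
$$N^SW=0,\qquad N^SN^{S\prime}=M_{S,S}^{-1},\qquad \tilde v^S_g=v_g+\sum_{l\notin S}N^S_{g,l}v_l.\tag{2.2}$$
In particular, $\tilde Y^S=\tilde U^S$ and $\tilde X^S=\tilde V^S$.

## 3 Asymptotic Normality

Let $e_g=(U_g',V_g')'$, $\Omega_g=\mathbb Ee_ge_g'$, and $u_n=\max_g\|\Omega_g\|$. Let $H=B'\Pi$, $\tilde H=B\Gamma$, and
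$$\zeta_g=\|H_g\|^2+\|\tilde H_g\|^2,\qquad \ell_g=\max\{\|(BB')_{g,g}\|,\|(B'B)_{g,g}\|\},\qquad \nu_g=\zeta_g+n_g\ell_g.$$
The symbol $\lesssim$ hides factors that depend only on the constants $c,C,q$ below.

**Assumption 1.**

1. Model (1.1) holds, and $e_1,\dots,e_G$ are independent with mean zero.
2. $\lambda_{\min}(M_{g,g})\ge c>0$ for all $g$.
3. For some $q\ge2$, $\mathbb E|U_{i,g}|^{2q}+\mathbb E|V_{i,g}|^{2q}\le C$ for all $i,g$.

**Remark 3.1.** Assumption 1 implies $\|B\|\lesssim1$, $\ell_g\lesssim\max_h\|P_{h,h}\|\le1$, and $u_n\lesssim n_G$. It is KMWZ's Assumption 1 without their lower bound on $\lambda_{\min}(\Omega_g)$. Dropping that bound admits the case $X=Y$, in which $\Omega_g$ is singular.

The next assumption is used only to express the general bounds as rates in $n_G$.

**Assumption 2.** $\omega_n^2\ge cn$, $\ \max_g\zeta_g\le Cn_G$, and $\|\Pi\|^2+\|\Gamma\|^2\le Cn$.

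**Remark 3.2.** When $\lambda_{\min}(\Omega_g)\ge c$, KMWZ show that $\omega_n^2\gtrsim\sum_g\zeta_g+\|B\|_F^2$. The first two conditions therefore hold in their Scenario 1, from which their headline rates come. The third holds if the regression functions are bounded. It also follows from their Assumption 2.1 if $n_G\lesssim n/G$.

The accuracy of the normal approximation is governed by
$$\varepsilon_n=\frac{\sum_g\mathbb E\Delta_g^4}{\omega_n^4}+\frac{u_n^2}{\omega_n^2}.$$

**Theorem 3.1.** *Under Assumption 1, the Wasserstein distance between $(\hat\theta_{\rm LO}-\theta)/\omega_n$ and $\mathcal N(0,1)$ is $\lesssim\varepsilon_n^{1/2}$, and*
$$\varepsilon_n\lesssim\frac{n_G\max_g\nu_g}{\omega_n^2}\left(\frac{n_G\sum_g\nu_g}{\omega_n^2}\right)^{1/(q-1)}+\frac{u_n^2}{\omega_n^2}.\tag{3.1}$$
*If Assumption 2 also holds, then $\varepsilon_n\lesssim n_G^{(2q-1)/(q-1)}/n$.*

**Remark 3.3.** KMWZ's Assumptions 1 and 2 imply $\varepsilon_n\to0$. Their rate condition forces $u_n^2=o(\omega_n^2)$. Step 2 of the proof of their Theorem 3.1 shows that the fourth moments of the martingale differences of $\hat\theta_{\rm LO}$ sum to $o(\omega_n^4)$, for any order of the clusters. Finally, $\Delta_g$ is the sum of the martingale differences for an order and for its reverse, minus their common conditional mean given $e_g$.

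## 4 Variance Estimator

### 4.1 Leave-three-clusters-out Variance Estimator

With $S=\{g,h,k\}$ and $h=k$ allowed, KMWZ's estimator is
$$\begin{aligned}\hat\omega^2_{\rm L3CO}=\sum_g\sum_{h,k\ne g}\Big[&(Y_g'a_{gh})\,a_{gk}'\tilde Y_g^S+(2Y_g'a_{gh}+X_g'b_{gh})\,b_{gk}'\tilde X_g^S\\&-\big(Y_g'B_{h,g}'N^{\{g,h\}}_{h,k}X_k\big)\big(a_{gh}'\tilde Y_g^S+b_{gh}'\tilde X_g^S\big)\Big].\end{aligned}\tag{4.1}$$
The first line contains their first three components. The second line contains the other two, with the names of $g$ and $h$ exchanged.

**Assumption 3.**

1. $\lambda_{\min}(M_{S,S})\ge c$ for every set $S$ of at most three clusters.
2. $\max_g(\|\Pi_g\|^2+\|\Gamma_g\|^2)\le Cn_G$.

**Remark 4.1.** Given Assumption 1.2, block inversion shows that the first condition is equivalent to KMWZ's Assumption 3.1. The second condition is their Assumption 2.1.

Let $\nu_g^*=\nu_g+(\|\Pi_g\|^2+\|\Gamma_g\|^2)\ell_g$.

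**Theorem 4.1.** *Under Assumptions 1 and 3, $\mathbb E\hat\omega^2_{\rm L3CO}=\omega_n^2$ and*
$$\mathbb E\left(\frac{\hat\omega^2_{\rm L3CO}}{\omega_n^2}-1\right)^2\lesssim\varepsilon_n+\frac{u_nn_G\,(\max_g\nu_g^*)\sum_g\nu_g^*}{\omega_n^4}.\tag{4.2}$$
*If Assumption 2 also holds, the right side is $\lesssim\tau_n$. Whenever the right side tends to zero, $(\hat\theta_{\rm LO}-\theta)/\hat\omega_{\rm L3CO}\rightsquigarrow\mathcal N(0,1)$.*

Unbiasedness is due to KMWZ. The bound (4.2) is new.

**Remark 4.2.** We evaluate (4.2) in KMWZ's three scenarios, maintaining their lower bound on $\Omega_g$.

**Scenario 1.** The bound is $\tau_n$ under Assumption 2. Without the last condition of that assumption, we still have $\sum_g\nu_g\lesssim\omega_n^2$ and $\sum_g\nu_g^*\lesssim n_G\omega_n^2$. The bound is then $u_nn_G^3/n$, which requires $n_G^3=o(n)$ under weak dependence and $n_G^4=o(n)$ under strong dependence.

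**Scenario 2.** Here $\omega_n^2\gtrsim G\ge n/n_G$, $\ell_g\lesssim G/n$, and $\zeta_g\lesssim\omega_n^2/G$. If $\|\Pi\|^2+\|\Gamma\|^2\lesssim n$, then $\max_g\nu_g^*\lesssim n_G\omega_n^2/n$ and $\sum_g\nu_g^*\lesssim\omega_n^2$. The bound is again $\tau_n$.

**Scenario 3.** Clusters have bounded size. Since $\sum_g\ell_g\le2\|B\|_F^2$, the bound is $(1+\max_g\zeta_g)/\omega_n^2$, which tends to zero under KMWZ's conditions.

Outside these scenarios, we do not claim that (4.2) covers every configuration allowed by their Assumption 3.2.

### 4.2 Leave-two-clusters-out and HC3 Variance Estimators

KMWZ's L2CO estimator and its HC3-type counterpart are
$$\hat\omega^2_{\rm L2CO}=\sum_g\Big(\sum_{h\ne g}\big(a_{gh}'\tilde Y_g^{\{g,h\}}+b_{gh}'\tilde X_g^{\{g,h\}}\big)\Big)^2,\qquad \hat\omega^2_{\rm HC3}=\sum_g\big(a_g'\tilde Y_g^{\{g\}}+b_g'\tilde X_g^{\{g\}}\big)^2.$$
The second exists whenever $\hat\theta_{\rm LO}$ does. KMWZ (Section 4.2) suggest estimators of this type and leave their validity open.

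**Theorem 4.2.** *Suppose Assumption 1 holds. Let $\hat\omega^2=\hat\omega^2_{\rm HC3}$, or let $\hat\omega^2=\hat\omega^2_{\rm L2CO}$ if $M_{S,S}$ is invertible for all pairs $S$. Then, for $t\in(0,1)$,*
$$\mathbb P\big(\hat\omega^2\le(1-t)\omega_n^2\big)\lesssim\varepsilon_n^{1/16}/t.\tag{4.3}$$
*Consequently, if $\varepsilon_n\to0$, then $\limsup_n\mathbb P(|\hat\theta_{\rm LO}-\theta|\ge z_{1-\alpha/2}\hat\omega)\le\alpha$.*

**Remark 4.3.** By Remark 3.3, the size guarantee in KMWZ's Theorem 4.2 holds without their Assumption 4, as long as the estimator is defined. We have not optimized the exponent in (4.3).

**Remark 4.4.** Under Assumptions 1–3, Appendix C also shows that $\mathbb E\hat\omega^2_{\rm L2CO}\lesssim(1+u_n)\omega_n^2$. Under weak dependence, the L2CO interval therefore has length of order $\omega_n$.

### 4.3 Lower Bounds

**Theorem 4.3.** *Fix $q\ge2$. There are positive constants $c,C,c'$, depending only on $q$, with the following property. For all integers $J,m\ge1$ there is a design $(W,A_0)$ with $7J$ clusters of size $m$ and $d=4n/7$ for which the statements below hold. For $u\in[2,2m]$, let $\mathcal P(u)$ be the set of data-generating processes on this design that satisfy Assumptions 1–3 and $I\preceq\Omega_g\preceq uI$.*

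1. *With $\tau=m^2(u+m^{1/(q-1)})/n$, every estimator $\hat\omega^2$ satisfies*
$$\sup_{\mathbb P\in\mathcal P(u)}\mathbb P\Big(\big|\hat\omega^2/\omega_n^2-1\big|\ge c'\min\{1,\tau\}^{1/2}\Big)\ge\frac14.\tag{4.4}$$
2. *If $u\ge4$ and $J,m\ge C$, then (4.4) holds with $\tau=um^2/n$ even when the supremum is restricted to Gaussian errors.*
3. *If $n\to\infty$ and $m^{(2q-1)/(q-1)}/n$ stays bounded away from zero, then $(\hat\theta_{\rm LO}-\theta)/\omega_n$ fails to converge to $\mathcal N(0,1)$ along some sequence in $\mathcal P(2)$.*

Theorems 4.1 and 4.3 show that the minimax relative mean squared error over $\mathcal P(u)$ has order $\min\{1,\tau\}$. The L3CO estimator attains it when $\tau\le1$, and the zero estimator attains it otherwise. The design has $\phi_n=\max_g\sum_h\|P_{g,h}\|^2\le1$, so KMWZ's restriction on $\phi_n$ does not improve the worst-case rate.

### 4.4 Practical Guidance

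The L3CO estimator needs no modification for large clusters. When $\tau_n$ is not small, no other estimator is uniformly accurate either, but the L2CO test can remain valid. With strong dependence and many moments, for example, it controls size for clusters almost as large as $n^{1/2}$, whereas consistent variance estimation stops at $n^{1/3}$. The HC3 test is available when some pair of clusters cannot be left out. We give no bound on how conservative it is.

# Appendix

We abbreviate $m=n_G$, $u=u_n$, $\omega=\omega_n$, and $L=\sum_g\mathbb E\Delta_g^4$. The operator $\mathbb E_g$ integrates out $e_g$ alone. Let $Z_g=(Y_g',X_g')'$, and stack these vectors as $Z=\mu+e$ with $\mu=\mathbb EZ$. Let $\Omega=\operatorname{Bdiag}(\Omega_g)$, and let $K$ be the symmetric matrix with blocks
$$K_{g,h}=\begin{pmatrix}0&B_{h,g}'\\B_{g,h}&0\end{pmatrix}.$$
Then $\hat\theta_{\rm LO}=Z'KZ/2$, $K_{g,g}=0$, $\|K\|\lesssim1$, $K_{g,h}Z_h=(a_{gh}',b_{gh}')'$, and
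$$\|(K\mu)_g\|^2=\zeta_g,\qquad\sum_h\|K_{h,g}z\|^2\le\ell_g\|z\|^2\quad\text{for all }z.$$
With $\xi_g=e_g'(K\mu)_g$ and $\xi_{gh}=\xi_{hg}=e_g'K_{g,h}e_h$,
$$\hat\theta_{\rm LO}-\theta=\sum_g\xi_g+\sum_{g<h}\xi_{gh},\qquad\Delta_g=e_g'(KZ)_g=\xi_g+\sum_h\xi_{gh}.$$
The terms in the first decomposition are uncorrelated. Hence, with $\Sigma=\Omega^{1/2}K\Omega^{1/2}$,
$$\omega^2=\|\Omega^{1/2}K\mu\|^2+\tfrac12\|\Sigma\|_F^2,\qquad\omega^2\le\sum_g\mathbb E\Delta_g^2\le2\omega^2.$$
A random variable has *order $r$* if it is a finite sum of square-integrable functions of at most $r$ clusters each.

## A Proof of Theorem 3.1

**Lemma A.1.** *For $t\in[0,1]$, let $\Delta_g(t)=\xi_g+t\sum_h\xi_{gh}$ and $Q(t)=\sum_g\Delta_g(t)^2$. Under Assumption 1, both $Q(t)$ and $\sum_{g<h}\xi_{gh}^2$ have variance $\lesssim\varepsilon_n\omega^4$.*

*Proof.* The variable $\Delta_g(t)$ is a convex combination of $\Delta_g$ and $\xi_g=\mathbb E[\Delta_g\mid e_g]$, so $\mathbb E\Delta_g(t)^4\le\mathbb E\Delta_g^4$. By Lemma E.1, $Q(t)-\sum_g\mathbb E_g\Delta_g(t)^2$ has second moment at most $3L$.

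With $D=K\Omega K$,
$$\sum_g\mathbb E_g\Delta_g(t)^2=\mu'D\mu+2t\mu'De+t^2\sum_{h\ne k}e_h'D_{h,k}e_k+t^2\sum_he_h'D_{h,h}e_h.$$
Since $\|\Sigma\|\lesssim u$,
$$\mathbb V(\mu'De)=\|\Sigma\Omega^{1/2}K\mu\|^2\lesssim u^2\omega^2,\qquad\mathbb V\Big(\sum_{h\ne k}e_h'D_{h,k}e_k\Big)\le2\|\Sigma^2\|_F^2\lesssim u^2\omega^2.$$
The terms of the last sum are independent and satisfy $0\le e_h'D_{h,h}e_h=\mathbb E[\Delta_h^2\mid e_h]-\xi_h^2$, so that sum has variance at most $L$. Thus $\mathbb VQ(t)\lesssim L+u^2\omega^2=\varepsilon_n\omega^4$.

Given $e_g$, the variables $\xi_{gh}$ are independent across $h$ and centered. The inequality of Efron and Stein (1981) therefore gives
$$\mathbb V\Big(\sum_{g<h}\xi_{gh}^2\Big)\le\sum_g\mathbb E\Big(\sum_h\xi_{gh}^2\Big)^2\le\sum_g\mathbb E\Big(\sum_h\xi_{gh}\Big)^4\le16L.\qquad\square$$

**Step 1: Normal approximation.** We use Stein's method with coordinatewise differences, as in Chatterjee (2008). For this step, divide all the $\xi$'s by $\omega$, and write $\Theta=(\hat\theta_{\rm LO}-\theta)/\omega$. By Stein's lemma, the Wasserstein distance is at most the supremum of $|\mathbb E[f'(\Theta)-\Theta f(\Theta)]|$ over $f$ with $|f'|\le1$ and $|f''|\le2$.

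We have $\Theta=\sum_g\Delta_g(\frac12)$ and $\mathbb E_g\Delta_g(\frac12)=0$, and $\Theta-\Delta_g$ does not involve $e_g$. Hence
$$\mathbb E\,\Theta f(\Theta)=\sum_g\mathbb E\,\Delta_g(\tfrac12)\{f(\Theta)-f(\Theta-\Delta_g)\}.$$
The variable $R=\sum_g\Delta_g(\frac12)\Delta_g=Q(\frac12)+\{Q(1)-Q(0)\}/4$ has mean one. Taylor's formula, Lemma A.1, and the Cauchy–Schwarz inequality give
$$|\mathbb E[f'(\Theta)-\Theta f(\Theta)]|\le\mathbb E|R-1|+\sum_g\mathbb E|\Delta_g(\tfrac12)|\Delta_g^2\lesssim\varepsilon_n^{1/2}.$$

**Step 2: Proof of (3.1).** Apply Lemma E.2 to $\sum_h(K_{h,g}e_g)'e_h$, conditionally on $e_g$. This yields
$$\mathbb E|\Delta_g|^{2q}\lesssim(\zeta_g+m\ell_g)^q\,\mathbb E\|e_g\|^{2q}\lesssim\{n_g(\zeta_g+m\ell_g)\}^q\le(m\nu_g)^q.$$
By Hölder's inequality,
$$L\le\Big(\sum_g\mathbb E\Delta_g^2\Big)^{\frac{q-2}{q-1}}\Big(\sum_g\mathbb E|\Delta_g|^{2q}\Big)^{\frac1{q-1}}\lesssim\omega^{\frac{2(q-2)}{q-1}}\,m\max_g\nu_g\,\Big(m\sum_g\nu_g\Big)^{\frac1{q-1}},$$
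which gives (3.1). Under Assumption 2, $\max_g\nu_g\lesssim m$ and $\sum_g\nu_g\lesssim n\lesssim\omega^2$. Since $u\lesssim m$, the last claim follows. $\square$

## B Proof of Theorem 4.1

Assumptions 1 and 3 hold throughout this section, and $S,T$ denote sets of at most three clusters. The first lemma is deterministic.

**Lemma B.1.** *For every $v\in\mathbb R^n$ there are vectors $\delta^T\in\mathbb R^n$, each supported on the clusters in $T$, such that*
$$\tilde v_g^S=\sum_{T:\,g\in T\subseteq S}\delta_g^T\quad(g\in S),\qquad\sum_T\|\delta^T\|^2\le(c^{-2}+c^{-4}+c^{-6})\|v\|^2.$$

*Proof.* Extend $\tilde v^S$ by zeros to a vector $f^S\in\mathbb R^n$, and let $f^\emptyset=0$. By the definition of $N^S$,
$$(Mf^S)_i=(Mv)_i\qquad\text{for every cluster }i\in S.\tag{B.1}$$
Let $\delta^T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f^S$. Inclusion–exclusion gives $f^S=\sum_{T\subseteq S}\delta^T$, which is the first claim.

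Suppose $|T|\ge2$ and $i\in T$. By (B.1), the sets $S\ni i$ contribute equal terms to $(M\delta^T)_i$, with signs that sum to zero. The remaining sets give
$$(M\delta^T)_i=-(M\delta^{T\setminus\{i\}})_i.$$
Because $\delta^T$ is supported on $T$, Assumption 3.1 implies $c^2\|\delta^T\|^2\le\sum_{i\in T}\|(M\delta^T)_i\|^2$. So, for $j=1,2$,
$$c^2\sum_{|T|=j+1}\|\delta^T\|^2\le\sum_{|T|=j}\sum_{i\notin T}\|(M\delta^T)_i\|^2\le\sum_{|T|=j}\|\delta^T\|^2.$$
Finally, $\sum_g\|\delta^{\{g\}}\|^2=\sum_g\|M_{g,g}^{-1}(Mv)_g\|^2\le c^{-2}\|v\|^2$. $\square$

The next lemma bounds the cost of replacing leave-out residuals by errors.

**Lemma B.2.** *For each $S$ and $g\in S$, let $z_{g,S}\in\mathbb R^{n_g}$ be a square-integrable function of the clusters in $S$. For $T\ni g$, let $\bar z_{g,T}=\sum_{S\supseteq T}z_{g,S}$. Then $R=\sum_S\sum_{g\in S}z_{g,S}'(\tilde Y_g^S-U_g)$ has mean zero and*
$$\mathbb ER^2\lesssim u\sum_g\sum_{T\ni g}\mathbb E\|\bar z_{g,T}\|^2.$$
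*The same holds with $(X,V)$ in place of $(Y,U)$.*

*Proof.* By (2.2), $R=\sum_lw_l'U_l$, where $w_l=\sum_{S\not\ni l}\sum_{g\in S}(N^S_{g,l})'z_{g,S}$. The vector $w_l$ has order three and does not involve $e_l$. So $\mathbb ER=0$, and $\mathbb ER^2\le4u\,\mathbb E\|w\|^2$ by Lemma E.1.

For every $v\in\mathbb R^n$, Lemma B.1 gives
$$w'v=\sum_S\sum_{g\in S}z_{g,S}'(\tilde v_g^S-v_g)=\sum_g\sum_{T\ni g}\bar z_{g,T}'\delta_g^T-\sum_g\bar z_{g,\{g\}}'v_g.$$
Apply the Cauchy–Schwarz inequality and take the supremum over unit vectors $v$. This shows that $\|w\|^2\lesssim\sum_g\sum_{T\ni g}\|\bar z_{g,T}\|^2$ for every realization of the data. $\square$

We collect all the coefficients that will arise in two long vectors. Let $y_g$ stack $(KZ)_g$ and the vectors $K_{g,h}Z_h$ and $K_{g,h}e_h$ for all $h$. Let $x_g$ stack the scalars
$$p_g'a_g,\qquad p_g'b_g,\qquad p_g'F_{g,h}N^{\{g,h\}}_{h,k}r_k,\qquad p_g'F_{g,h}\tilde r_h^{\{g,h\}}\tag{B.2}$$
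for $p\in\{Y,X,\Gamma,\Pi\}$, $r\in\{Y,X,U,V\}$, $F\in\{B,B'\}$, and $h,k\ne g$. Each expression ranges only over the indices it contains. For $k=h$, the third expression equals $p_g'F_{g,h}r_h$.

**Lemma B.3.** $\sum_g\mathbb E\|y_g\|^2\lesssim\sum_g\nu_g^*$ *and* $\sum_g\mathbb E\|x_g\|^2\|y_g\|^2\lesssim m(\max_g\nu_g^*)\sum_g\nu_g^*$.

*Proof.* Let $s_g=n_g+\|\mu_g\|^2$, so that $s_g\lesssim m$ and $\nu_g^*=\zeta_g+s_g\ell_g$. Then
$$\sum_g\mathbb E\|y_g\|^2\lesssim\sum_g\zeta_g+\sum_{g,h}\big(\|K_{g,h}\mu_h\|^2+\mathbb E\|K_{g,h}e_h\|^2\big)\lesssim\sum_h(\zeta_h+s_h\ell_h),$$
which is the first claim.

Let $R_g=\|\mu_g\|^2+\|e_g\|^2$, so that $\mathbb ER_g\lesssim s_g$. We use the bounds $\sum_h\|F_{g,h}'p_g\|^2\lesssim\ell_gR_g$ and $\|N^{\{g,h\}}\|^2\le1/c$. Conditionally on $e_g$, the expected sums of squares of the entries in (B.2) satisfy the following bounds.

- For the first two kinds, the bound is $\lesssim(\zeta_g+u\ell_g)R_g$.
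- For the third kind, it is $\sum_{h,k}\|(N_{h,k}^{\{g,h\}})'F_{g,h}'p_g\|^2\,\mathbb E\|r_k\|^2\lesssim m\ell_gR_g$.
- For the fourth kind, it is $\lesssim u\ell_gR_g$, because $\tilde r_h^{\{g,h\}}$ is linear in the errors outside cluster $g$.

Thus $\mathbb E[\|x_g\|^2\mid e_g]\lesssim(\zeta_g+m\ell_g)R_g$.

Given $e_g$, both $x_g$ and $y_g$ are affine in the other errors, and $y_g$ does not involve $e_g$. The part of $x_g$ that is linear in $e_j$ has squared norm $\lesssim\ell_gR_g\|e_j\|^2$. The corresponding part of $y_g$ has squared norm $3\|K_{g,j}e_j\|^2$. Applying Lemma E.3 conditionally on $e_g$ gives
$$\mathbb E\|x_g\|^2\|y_g\|^2\lesssim s_g(\zeta_g+m\ell_g)\,\mathbb E\|y_g\|^2+s_g\ell_g\sum_j\mathbb E\|e_j\|^2\|K_{g,j}e_j\|^2.$$
Here $s_g(\zeta_g+m\ell_g)\lesssim m\nu_g^*$ and $s_g\ell_g\le\nu_g^*$. The second claim follows because
$$\sum_{g,j}\mathbb E\|e_j\|^2\|K_{g,j}e_j\|^2\le\sum_j\ell_j\,\mathbb E\|e_j\|^4\lesssim m\sum_j\nu_j.\qquad\square$$

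Write $R_1\approx R_2$ if $R_1-R_2$ has mean zero and second moment $\lesssim u\sum_g\mathbb E\|x_g\|^2\|y_g\|^2$. Every coefficient below has degree at most two in each cluster, so it is square-integrable.

**Step 1: Replacing the leave-three-out residuals.** We apply Lemma B.2 to each term of (4.1), taking $z_{g,S}$ to be the sum of the coefficients of the residual over the pairs $(h,k)$ with $\{g,h,k\}=S$. Fix $g$.

In the first line of (4.1), the coefficients are, up to constants, of the form $\alpha_h\beta_k$. The scalars $\alpha_h$ and $\alpha=\sum_h\alpha_h$ are entries of $x_g$. The vectors $\beta_k$ and $\beta=\sum_k\beta_k$ are subvectors of $y_g$. For $T=\{g\}$, $\{g,j\}$, and $\{g,i,j\}$, the vector $\bar z_{g,T}$ equals, respectively,
$$\alpha\beta,\qquad\alpha_j\beta+\alpha\beta_j-\alpha_j\beta_j,\qquad\alpha_i\beta_j+\alpha_j\beta_i.$$

In the second line, the coefficients are of the form $\alpha_{hk}\beta_h$. Here $\alpha_{hk}$ and $\alpha_h=\sum_k\alpha_{hk}$ are entries of the third and fourth kinds in (B.2). The three values of $\bar z_{g,T}$ are
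$$\sum_h\alpha_h\beta_h,\qquad\alpha_j\beta_j+\sum_{h\ne j}\alpha_{hj}\beta_h,\qquad\alpha_{ij}\beta_i+\alpha_{ji}\beta_j.$$

In both cases, the Cauchy–Schwarz inequality gives $\sum_{T\ni g}\|\bar z_{g,T}\|^2\lesssim\|x_g\|^2\|y_g\|^2$. We may therefore replace $(\tilde Y_g^S,\tilde X_g^S)$ by $(U_g,V_g)$. Summing over $k$, and exchanging the names of $g$ and $h$ in the second line, we obtain
$$\hat\omega^2_{\rm L3CO}\approx\sum_g\big[(Y_g'a_g)a_g'U_g+(2Y_g'a_g+X_g'b_g)b_g'V_g\big]-\sum_{g\ne h}(Z_g'K_{g,h}e_h)\,b_{gh}'\tilde X_g^{\{g,h\}}.\tag{B.3}$$

**Step 2: Replacing the leave-two-out residuals.** Apply Lemma B.2 with $z_{g,\{g,h\}}=(Z_g'K_{g,h}e_h)b_{gh}$ and all other coefficients equal to zero. The scalar factor is a sum of two entries of $x_g$, so again $\sum_{T\ni g}\|\bar z_{g,T}\|^2\lesssim\|x_g\|^2\|y_g\|^2$. Thus (B.3) holds with $V_g$ in place of $\tilde X_g^{\{g,h\}}$.

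**Step 3: Removing the regression functions.** In the resulting expression, replace the explicit factors $Y_g,X_g,Z_g$ by $U_g,V_g,e_g$. The change has the form $\sum_gw_g'e_g$, where $w_g$ has order two, does not involve $e_g$, and satisfies $\|w_g\|\lesssim\|x_g\|\|y_g\|$. By Lemma E.1,
$$\hat\omega^2_{\rm L3CO}\approx\sum_g\Delta_g^2-\sum_{g\ne h}\xi_{gh}V_g'B_{g,h}Y_h.$$
Next replace $Y_h$ by $U_h$. After exchanging $g$ and $h$, the change in the last sum is $\sum_gw_g'e_g$ with $w_g=\sum_h(\Gamma_g'B_{h,g}'V_h)K_{g,h}e_h$. This $w_g$ has the same three properties. Since $V_g'B_{g,h}U_h+V_h'B_{h,g}U_g=\xi_{gh}$,
$$\hat\omega^2_{\rm L3CO}\approx\sum_g\Delta_g^2-\sum_{g<h}\xi_{gh}^2.\tag{B.4}$$

**Step 4: Conclusion.** The right side of (B.4) has mean $\omega^2$, and its variance is $\lesssim\varepsilon_n\omega^4$ by Lemma A.1. With Lemma B.3, this proves unbiasedness and (4.2). Under Assumption 2, $\max_g\nu_g^*\lesssim m$ and $\sum_g\nu_g^*\lesssim n\lesssim\omega^2$, so the second term in (4.2) is $\lesssim um^2/n$. The remaining claims follow from Theorem 3.1 and Slutsky's lemma. $\square$

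## C Proof of Theorem 4.2

We use the main theorem of Kane (2014). Let $f$ be the sign of a polynomial of degree $r$ on $\{-1,1\}^k$, $k>1$. Let $\iota_j$ be the probability, at a uniformly drawn point, that flipping coordinate $j$ changes $f$. Then $\sum_j\iota_j\le\sqrt k\,(\log k)^{O(r\log r)}2^{O(r^2\log r)}$. For degree at most four, there is thus an absolute constant $C_0$ with
$$\sum_{j\le k}\iota_j\le C_0k^{2/3}\qquad\text{for all }k\ge1.\tag{C.1}$$
The bound also covers the indicator that a polynomial is nonpositive, since a small shift of the constant term removes its zeros on the cube.

By (2.2), each of the two estimators has the form
$$\hat\omega^2=\sum_g(\Delta_g+\rho_g)^2=\|\Delta+\rho\|^2,$$
where $\rho_g$ is a polynomial of degree at most two in the errors outside cluster $g$. We use nothing else about $\rho$. Divide $\Delta$, $\rho$, and $K$ by $\omega$, so that $\omega=1$ and $L\le\varepsilon_n$. We may assume $\varepsilon_n\le1$. Let $f$ be the indicator of $\{\hat\omega^2\le1-t\}$.

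**Step 1: Reduction to a cross term.** On $\{f=1\}$ we have $\|\rho\|\le1+\|\Delta\|$ and $-2\Delta'\rho\ge\|\Delta\|^2-1+t$. Since $\mathbb E\|\Delta\|^2\ge1$,
$$t\,\mathbb Ef\le\{\mathbb V(\|\Delta\|^2)\}^{1/2}+2|\mathbb E[f\Delta'\rho]|.\tag{C.2}$$
The first term is $\lesssim\varepsilon_n^{1/2}$ by Lemma A.1.

**Step 2: Only pivotal clusters contribute.** Take two independent copies $e^+,e^-$ of $e$ and independent uniform signs $\sigma_1,\dots,\sigma_G$. Realize the errors as $e_g=e_g^{\sigma_g}$. Let $f^{(g)}$ be the value of $f$ after flipping $\sigma_g$, and define
$$I_g=1\{f\ne f^{(g)}\},\qquad D_g=(e_g^{\sigma_g}-e_g^{-\sigma_g})'(KZ)_g.$$
The unused copy $e_g^{-\sigma_g}$ is centered and independent of the data, so $\mathbb E[f\rho_g\Delta_g]=\mathbb E[f\rho_gD_g]$. Flipping $\sigma_g$ preserves $ff^{(g)}\rho_g$ and reverses the sign of $D_g$, so $\mathbb E[ff^{(g)}\rho_gD_g]=0$. As $f(1-f^{(g)})=fI_g$,
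$$|\mathbb E[f\Delta'\rho]|=\Big|\mathbb E\Big[f\sum_g\rho_gD_gI_g\Big]\Big|\le\{\mathbb E(1+\|\Delta\|)^2\}^{1/2}\Big(\sum_g\mathbb ED_g^2I_g\Big)^{1/2}.\tag{C.3}$$
The first factor is at most $1+\sqrt2$.

**Step 3: Few clusters are pivotal.** Condition on $(e^+,e^-)$, and write $\mathbb E_\sigma$ for the average over the signs. Then $\hat\omega^2$ is a polynomial of degree at most four in $\sigma$. Let $\iota_g=\mathbb E_\sigma I_g$. For an integer $k\ge1$, let $\mathcal G$ contain the $\min\{k,G\}$ clusters with the largest $\iota_g$.

Fix the signs outside $\mathcal G$, apply (C.1), and average. This gives $\sum_{g\in\mathcal G}\iota_g\le C_0k^{2/3}$. Hence $\iota_g\le C_0k^{-1/3}$ for every $g\notin\mathcal G$.

The variable $\sigma_gD_g$ is affine in $\sigma$, so $\mathbb E_\sigma D_g^4\le3(\mathbb E_\sigma D_g^2)^2$. Applying the Cauchy–Schwarz inequality separately inside and outside $\mathcal G$,
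$$\sum_g\mathbb E_\sigma D_g^2I_g\le\Big(k\sum_g\mathbb E_\sigma D_g^4\Big)^{1/2}+(3C_0)^{1/2}k^{-1/6}\sum_g\mathbb E_\sigma D_g^2.$$
Now $\sum_g\mathbb ED_g^4\le16L$ and $\sum_g\mathbb ED_g^2\le4$. Taking expectations and choosing $k=\lceil\varepsilon_n^{-3/4}\rceil$ gives $\sum_g\mathbb ED_g^2I_g\lesssim\varepsilon_n^{1/8}$. With (C.2) and (C.3), this proves (4.3).

The rejection probability is at most $\mathbb P(|\hat\theta_{\rm LO}-\theta|\ge z_{1-\alpha/2}\sqrt{1-t}\,\omega_n)+\mathbb Ef$. Apply Theorem 3.1 as $n\to\infty$, and then let $t\downarrow0$. $\square$

For Remark 4.4, return to the original scale and fix $g$. Apply Lemma B.2 with $z_{g,\{g,h\}}=a_{gh}$ and then with $z_{g,\{g,h\}}=b_{gh}$. This gives $\mathbb E\rho_g^2\lesssim u\,\mathbb E\|y_g\|^2$ for the L2CO estimator. Since $\mathbb E\Delta_g\rho_g=0$, Lemma B.3 yields $\mathbb E\hat\omega^2_{\rm L2CO}\lesssim\omega^2+u\sum_g\nu_g^*\lesssim(1+u)\omega^2$.

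## D Proof of Theorem 4.3

In this section, $u$ is the bound in the statement of the theorem.

**Step 1: The design.** Let $O$ be a $7\times4$ matrix whose columns are an orthonormal basis for the polynomials of degree at most three on $\{0,\dots,6\}$. Let $P_0=OO'$ and $M_0=I_7-P_0$. Arrange the clusters in $J$ blocks of seven, with positions $i=0,\dots,6$, and set
$$W=I_J\otimes O\otimes I_m,\qquad A_0=W'W.$$
Any four values determine a cubic, so Assumption 3.1 holds with an absolute constant.

We have $A=P$, $H=\Pi$, and $B=I_J\otimes B_0\otimes I_m$. The matrix $B_0$ has zero diagonal and off-diagonal entries $(P_0)_{ij}/(M_0)_{jj}$. Let $k_i=(B_0'B_0)_{ii}=(P_0)_{ii}/(M_0)_{ii}>0$. Then $\|B\|_F^2\asymp n$.

Throughout, $V\sim\mathcal N(0,I_n)$ is independent of $U$. Writing $\Omega_U=\mathbb EUU'$ and $i(g)$ for the position of cluster $g$,
$$\omega^2=\Pi'\Omega_U\Pi+\|B\Gamma\|^2+\sum_gk_{i(g)}\operatorname{tr}(\Omega_U)_{g,g}.\tag{D.1}$$
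In both constructions below, $\Pi$ and $\Gamma$ have bounded entries and $\Omega_U\succeq I$. Assumptions 2 and 3.2 therefore hold.

We use the method of two fuzzy hypotheses (Tsybakov 2009, Chapter 2). Suppose two priors on $\mathcal P(u)$ satisfy the following conditions for some $s\in(0,1]$.

- The induced laws of the data are within $1/4$ in total variation.
- Under each prior, $\omega^2$ lies with probability at least $15/16$ in a given interval. The endpoints of both intervals are $\lesssim n$, and the distance between the intervals is $\gtrsim ns$.

If an estimator had relative error below a small multiple of $s$, with probability above $3/4$ everywhere on the two supports, then choosing the nearer interval would be a test with total error at most $2(1/4+1/16)<3/4$. The first condition rules this out. So (4.4) holds with $s$ in place of $\min\{1,\tau\}^{1/2}$.

**Step 2: Rare shocks.** Let $\Pi=1_n$, $\Gamma=0$, and $U_g=\epsilon_g+b\chi_g1_m$, where $\epsilon_g\sim\mathcal N(0,I_m)$ and $b^2=m^{1/(q-1)}$. The $\chi_g$ are independent of each other and of everything else. They equal $\pm1$ with probability $p/2$ each and are zero otherwise. Take
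$$p=(1+s)p_0,\qquad p_0=\tfrac12m^{-q/(q-1)},\qquad s\in[0,1].$$
Then $pb^{2q}=pb^2m=(1+s)/2\le1$, so the process belongs to $\mathcal P(2)$. By (D.1),
$$\omega^2=n\Big(1+\frac{1+s}2\Big)+\|B\|_F^2\Big(1+\frac{1+s}{2m}\Big).$$
The Kullback–Leibler divergence between the laws of $(\chi_g)_g$ at $s$ and at $0$ is at most $Gs^2p_0/(1-p_0)\le2Gp_0s^2$. The same bound then holds for the data. We may thus take $s^2$ to be a small multiple of $\min\{1,1/(Gp_0)\}$. As $1/(Gp_0)=2m^{(2q-1)/(q-1)}/n$, Step 1 proves (4.4) with $\tau$ replaced by $m^{(2q-1)/(q-1)}/n$.

**Step 3: Proof of part 2.** Let $w_i=(-1)^i\binom6i$ and $\eta_i=1/w_i\in[-1,1]$. The sum $\sum_iw_ip(i)$ vanishes for every polynomial $p$ of degree at most five. It follows that the vectors $(w_ii^a)_i$, $a=0,1,2$, span the range of $M_0$, and that
$$M_0\operatorname{diag}(\eta)M_0=0.\tag{D.2}$$
The vector $h=(20,10,4,1,0,0,0)'$ lists the values of the cubic $(6-i)(5-i)(4-i)/6$. It satisfies
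$$\sum_i\eta_ih_i^2=400-\tfrac{100}6+\tfrac{16}{15}-\tfrac1{20}>0.$$

For $s\in[0,1]$, let $\sigma_i^2(s)=2+s\eta_i$ if $i\le3$, and $\sigma_i^2(s)=u/2+s\eta_i$ if $i\ge4$. For a cluster in position $i$, let
$$U_g\sim\mathcal N\big(0,\ I_m+(\sigma_i^2(s)-1)1_m1_m'/m\big).$$
Since $4\le u\le2m$, this covariance matrix has eigenvalues in $[1,u]$ and diagonal entries at most three.

In block $j$, set $\Pi=h\otimes1_m$ and $\Gamma=(O\beta_j)\otimes1_m/\sqrt m$. Under both priors, the $\beta_j\in\mathbb R^4$ are independent with density
$$\varpi(\beta)\propto\prod_{a=1}^4(1-\beta_a^2/m)_+^4.$$
The entries of $\Gamma$ are then bounded by two. One prior uses the variances $\sigma_i^2(0)$, and the other uses $\sigma_i^2(s)$.

*Total variation.* The data depend on $s$ only through the normalized cluster sums $1_m'Y_g/\sqrt m$. In each block, these form a vector $y=O\beta+\epsilon$ with $\epsilon\sim\mathcal N(0,\operatorname{diag}(\sigma_i^2(s)))$. Its density $p_s$ satisfies $\partial_sp_s=\frac12\sum_i\eta_i\partial_{y_i}^2p_s$.

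Let $E$ contain the coordinate vectors for positions $4,5,6$. The matrix $[O,E]$ is invertible, so we can write $\operatorname{diag}(\eta)=[O,E]\,\Lambda\,[O,E]'$. Since $M_0E$ has full column rank, (D.2) forces the lower right $3\times3$ block of $\Lambda$ to vanish. Thus $\partial_sp_s$ is a fixed linear combination of second directional derivatives of $p_s$, each with at least one direction among the columns of $O$.

Integration by parts moves derivatives along columns of $O$ onto $\varpi$. Consequently, the score $\partial_sp_s/p_s$ is the conditional expectation, given $y$, of a fixed linear combination of
$$\frac{\partial_a\partial_{a'}\varpi(\beta)}{\varpi(\beta)}\qquad\text{and}\qquad\frac{\partial_a\varpi(\beta)}{\varpi(\beta)}\cdot\frac{\epsilon_i}{\sigma_i^2(s)},\quad i\ge4.$$
The fourth power in $\varpi$ makes the second moments of these variables finite. By scaling, and because $\sigma_i^2(s)\ge u/4$ for $i\ge4$, they are $\lesssim m^{-2}$ and $\lesssim(mu)^{-1}$, respectively.

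The Fisher information for $s$ is therefore $\lesssim(mu)^{-1}$ on $[0,1]$. Integrating, $\int(\sqrt{p_s}-\sqrt{p_0})^2\lesssim s^2/(mu)$. For $J$ independent blocks, the squared total variation distance is $\lesssim Js^2/(mu)$. The distance is at most $1/4$ if
$$s^2=c_1\min\{1,mu/J\}=c_1\min\{1,7um^2/n\}$$
for a small absolute constant $c_1$.

*Separation.* Since $h_i=0$ for $i\ge4$, (D.1) gives $\omega^2\asymp n$. The prior means of $\omega^2$ differ by
$$Js\Big(m\sum_i\eta_ih_i^2+\sum_i\eta_ik_i\Big),$$
which is $\gtrsim ns$ once $m$ exceeds an absolute constant. Under either prior, the only random term in (D.1) is $\|B\Gamma\|^2=\sum_j\|B_0O\beta_j\|^2$. Its variance is $\lesssim Jm^2\lesssim(ns)^2/\min\{J,mu\}$. For $J$ and $m$ above a large constant, Chebyshev's inequality gives the second condition of Step 1. This proves part 2.

**Step 4: Proof of part 1.** If $u\ge4$ and $J,m\ge C$, combine Steps 2 and 3. If $u<4$ or $m<C$, then $u\lesssim1$. If $J<C$, then $m^2/n\gtrsim1$. In each of these remaining cases, $\min\{1,\tau\}\lesssim\min\{1,m^{(2q-1)/(q-1)}/n\}$, so Step 2 suffices.

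**Step 5: Proof of part 3.** Use the process of Step 2 with $s=0$. The hypothesis implies that $m\to\infty$ and that $Gp_0$ is bounded. The product term between $V$ and the shocks has variance $\|B\|_F^2/(2m)=o(\omega^2)$. Hence
$$\frac{\hat\theta_{\rm LO}-\theta}\omega=S_1+S_2+o_p(1),\qquad S_1=\frac{1_n'\epsilon+V'B\epsilon}\omega,\qquad S_2=\frac{bm\sum_g\chi_g}\omega.$$
The variables $S_1$ and $S_2$ are independent. We have $\mathbb ES_2^2=n/(2\omega^2)\gtrsim1$, so $\mathbb ES_1^2$ stays below a constant less than one. Also, $\mathbb P(S_2=0)\ge(1-p_0)^G\ge4^{-Gp_0}$ is bounded away from zero.

Suppose the sum converged to $\mathcal N(0,1)$, and pass to a subsequence along which $S_1$ and $S_2$ converge in law. By Cramér's decomposition theorem, both limits are normal, possibly degenerate. The limit of $S_2$ has an atom at zero, so it is zero. Then $S_1\rightsquigarrow\mathcal N(0,1)$, which contradicts the bound on $\mathbb ES_1^2$ by Fatou's lemma. $\square$

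## E Technical Lemmas

**Lemma E.1.** *If each $f_g$ has order $r$ and $\mathbb E_gf_g=0$, then $\mathbb E(\sum_gf_g)^2\le r\sum_g\mathbb Ef_g^2$. In particular, if $w_g$ has order three and does not involve $e_g$, then $\mathbb E(\sum_gw_g'e_g)^2\le4u\sum_g\mathbb E\|w_g\|^2$.*

*Proof.* In the Hoeffding decomposition $f_g=\sum_Sf_{g,S}$, only sets with $g\in S$ and $|S|\le r$ appear. Components for different sets are orthogonal. Hence
$$\mathbb E\Big(\sum_gf_g\Big)^2=\sum_S\mathbb E\Big(\sum_{g\in S}f_{g,S}\Big)^2\le r\sum_S\sum_{g\in S}\mathbb Ef_{g,S}^2=r\sum_g\mathbb Ef_g^2.$$
For the second claim, use $\mathbb E(w_g'e_g)^2=\mathbb Ew_g'\Omega_gw_g$. $\square$

**Lemma E.2.** *Under Assumption 1, $\mathbb E\|e_g\|^{2q}\lesssim n_g^q$, and $\mathbb E|z'e|^{2q}\lesssim(m\|z\|^2)^q$ for nonrandom $z$.*

*Proof.* The first bound follows from Jensen's inequality. For the second, the Marcinkiewicz–Zygmund and Minkowski inequalities give
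$$(\mathbb E|z'e|^{2q})^{1/q}\lesssim\sum_g(\mathbb E|z_g'e_g|^{2q})^{1/q}\lesssim\sum_gn_g\|z_g\|^2.\qquad\square$$

**Lemma E.3.** *Let $x=x_0+\sum_{j\ge1}x_j$ and $y=y_0+\sum_{j\ge1}y_j$ be finite sums of vectors. Suppose $x_0,y_0$ are nonrandom and the pairs $(x_j,y_j)$ are independent and centered, with finite fourth moments. Then*
$$\mathbb E\|x\|^2\|y\|^2\le12\,\mathbb E\|x\|^2\,\mathbb E\|y\|^2+4\sum_{j\ge1}\mathbb E\|x_j\|^2\|y_j\|^2.$$

*Proof.* Let $\bar x=x-x_0$ and $\bar y=y-y_0$. Expanding,
$$\mathbb E\|\bar x\|^2\|\bar y\|^2=\sum_j\mathbb E\|x_j\|^2\|y_j\|^2+\sum_{j\ne k}\big\{\mathbb E\|x_j\|^2\,\mathbb E\|y_k\|^2+2\,\mathbb E(x_j'x_k)(y_j'y_k)\big\}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{j\ne k}\mathbb E(x_j'x_k)(y_j'y_k)\le\Big(\sum_j\mathbb E\|x_j\|\|y_j\|\Big)^2\le\mathbb E\|\bar x\|^2\,\mathbb E\|\bar y\|^2.$$
So the sum over $j\ne k$ in the expansion is at most $3\,\mathbb E\|\bar x\|^2\,\mathbb E\|\bar y\|^2$. To finish, use $\|x\|^2\le2\|x_0\|^2+2\|\bar x\|^2$ and $\mathbb E\|x\|^2=\|x_0\|^2+\mathbb E\|\bar x\|^2$, and likewise for $y$. $\square$
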